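\documentclass[journal, onecolumn, a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BEC}{\text{BEC}}
\newcommand{\PJ}{\text{PJ}}
\newcommand{\pe}{\text{P}_{\text{e}}}
\newcommand{\capint}{\text{C}_{\text{I}}}
\newcommand{\capfb}{\text{C}_{\text{fb}}}
\newcommand{\capalt}{\text{C}_{\text{fb}}^{\text{alt}}}
\newcommand{\capsh}{\text{C}_{\text{Sh}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Explicit upper bounds on the interactive capacity\\ of the binary erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interactive capacity of a noisy channel is the best rate at which it can simulate every two-party protocol. We study it for alternating binary protocols and for simulations whose order of speaking is fixed in advance. In this model, Aggarwal and Mukherjee showed that the binary erasure channel retains at least $0.104$ of its Shannon capacity at every erasure probability $\epsilon$.

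We prove that this constant cannot be raised above $0.9$. For every $\epsilon\in(0,1)$, the ratio of the two capacities is at most $1-\frac{\epsilon}{5(1+\epsilon)}$. If the simulation must itself alternate, the constant cannot exceed $\frac12\log_23<0.793$. Both bounds hold even with noiseless feedback and shared randomness. With these two resources, an alternating simulation attains the constant $11/16$.

The main step is an entropy inequality. For a suitable measure of progress, a bit from Alice and a bit from Bob, offered at the same moment, are together worth at most $\log_23$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that Alice and Bob wish to run a protocol in which they take turns sending one bit each, and that the link between them is noisy. Schulman \cite{S96} showed that they can do so at a positive rate. The best such rate is the \emph{interactive capacity} of the channel, and it is at most the Shannon capacity.

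How large is the ratio of the two capacities? Ben-Yishai et al.\ \cite{BKOS21} bounded it from below by an explicit constant for all binary memoryless symmetric channels. For the binary erasure channel $\BEC(\epsilon)$, Aggarwal and Mukherjee \cite{AM24} improved the constant, proving
\begin{equation}
\capint(\epsilon)\geq 0.104\,\capsh(\epsilon)\qquad\text{for all }\epsilon. \label{eq:AM}
\end{equation}
Here $\capint(\epsilon)$ is the interactive capacity and $\capsh(\epsilon)=1-\epsilon$. The only upper bound for their model that we know from the literature is $\capint(\epsilon)\leq\capsh(\epsilon)$, which leaves room for any constant up to $1$ in \eqref{eq:AM}.

\subsection{Results}\label{sec:results}

We limit how far \eqref{eq:AM} can be improved. As in \cite{AM24}, the simulated protocol is alternating, and the simulation may use any order of speaking that is fixed in advance. Let $\capfb(\epsilon)$ be the interactive capacity when the parties also have noiseless feedback and shared randomness.

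\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$,
$$
\capint(\epsilon)\leq\capfb(\epsilon)\leq\Bigl(1-\frac{\epsilon}{5(1+\epsilon)}\Bigr)\capsh(\epsilon).
$$
In particular, the constant in \eqref{eq:AM} cannot be replaced by any number larger than $0.9$.
\end{theorem}

We obtain a stronger bound, and a scheme that comes close to it, when the simulation also alternates. Let $\capalt(\epsilon)$ be the capacity of such simulations, again with feedback and shared randomness.

\begin{theorem}\label{th:alt}
For every $\epsilon\in(0,1)$, with $p=\epsilon/(1+\epsilon)$,
$$
\frac{(1-p)(1+2p+3p^2)}{1+2p+p^2-2p^3}\;\leq\;\frac{\capalt(\epsilon)}{\capsh(\epsilon)}\;\leq\;1-(2-\log_23)\,p .
$$
Consequently
$$
0.6875=\frac{11}{16}\;\leq\;\inf_{\epsilon}\frac{\capalt(\epsilon)}{\capsh(\epsilon)}\;\leq\;\frac{\log_23}{2}<0.7925 .
$$
\end{theorem}

The upper bounds make no assumption on how the transmitted bits are computed. They show that, on a very noisy erasure channel, interaction costs a constant fraction of the capacity even if the sender learns of every erasure at once.

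\subsection{Techniques}\label{sec:technique}

Erasures scramble the order in which the parties are heard. A party who is heard out of turn has to guess the bit it is waiting for, and the guess is wrong half of the time. This suggests a loss of half a bit each time. The difficulty is that a general simulation has no well-defined turns. A party may send partial information about many future bits, or send parities that are useless now and make a later bit fully useful. We deal with this using two potential functions.

The first weights the entropy of each party's input by the probability that the other party will need it. Formally, it is the Lov\'asz extension \cite{Lovasz83} of the entropy function. It has to fall from $n$ to $o(n)$ during the simulation of $n$ bits. We show that, at every moment, the decrease available to a bit from Alice and the decrease available to a bit from Bob add up to at most $\log_23$. So the simulation loses rate whenever the direction of the next unerased bit is uncertain.

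A simulation can make this direction predictable by letting one party speak for a long time. The unerased bits then form a small number of long messages. The second potential charges for information that is revealed before it is needed, and shows that a message of $k$ bits is worth at most $0.8175k+0.235$.

Finally, an identity for the random erasure pattern shows that no order of speaking avoids both losses. The idea of studying the pattern of erasures, and not only their number, is the one that \cite{AM24} used for achievability.

\subsection{Related works}\label{sec:rel}

The closest converse is due to Kol and Raz \cite{KR13}. They separated the interactive and Shannon capacities of the binary symmetric channel as the noise tends to zero, using a pointer jumping protocol whose messages have many bits. We take from them the choice of pointer jumping as the hard protocol, and the principle that speaking out of turn wastes information. The use of pointer jumping to trade rounds against communication is older; see \cite{NW93}. Our messages have a single bit, so a guess succeeds with probability $\frac12$ and cannot be treated as an error term.

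Constant-factor losses are known for protocols with a more complicated order of speaking. If the order may depend on the transcript, a factor of two is lost even without noise \cite{BKOS21}. Efremenko, Kol, Paramonov and Saxena \cite{EKPS23}, addressing a conjecture of Haeupler \cite{Haeupler14}, proved a constant loss for irregular orders over large alphabets. Neither result concerns alternating binary protocols.

On the achievability side, the scheme of \cite{AM24} builds on \cite{EGH16}. Gelles and Haeupler \cite{GH17} achieve rate $1-O(\epsilon\log\frac1\epsilon)$ over erasure channels and over channels with feedback. The Shannon capacity itself is achievable for some restricted classes of protocols \cite{BSK18,BKOS20}.

\subsection{Notation and organization}\label{sec:org}

Logarithms are to base two, $h$ is the binary entropy function, and $x_+=\max\{x,0\}$. Throughout, $\delta=1-\epsilon$ and $p=\epsilon/(1+\epsilon)<\frac12$. We use standard properties of entropy \cite{CT06} without comment.

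Section~\ref{sec:prelim} gives the model and a finite-length converse, Theorem~\ref{th:strong}. Section~\ref{sec:hard} describes the hard protocol, and Section~\ref{sec:proof} proves Theorem~\ref{th:strong}. Theorems~\ref{th:main} and~\ref{th:alt} are proved in Sections~\ref{sec:main} and~\ref{sec:alt}. Section~\ref{sec:conc} discusses what remains open.

\section{Problem description and results}\label{sec:prelim}

An \emph{alternating protocol} of length $n$ produces a transcript of $n$ bits. Alice computes the odd-numbered bits and Bob the even-numbered ones, each from their own input and the earlier bits.

A \emph{simulation} has $N$ slots. Each slot is assigned to Alice or to Bob in advance, independently of the inputs and of all randomness. In each slot the assigned party sends one bit, which is erased with probability $\epsilon$, independently of everything else. The bit may be any function of the sender's input and of what the sender has seen. At the end, both parties output an estimate of the transcript. The error probability $\pe$ is the maximum, over the inputs, of the probability that some estimate is wrong. In a simulation \emph{with feedback}, the sender also sees the channel output after every slot.

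\begin{definition}
A rate $R$ is \emph{achievable} if every sequence of alternating protocols of lengths $n=1,2,\ldots$ has simulations with $n/N\to R$ and $\pe\to0$. The supremum of the achievable rates is $\capint(\epsilon)$. The supremum when feedback and shared randomness are allowed is $\capfb(\epsilon)$. If, in addition, the slots must alternate between Alice and Bob, it is $\capalt(\epsilon)$.
\end{definition}

Our converse depends on how predictable the direction of the next unerased bit is. Extend the assignment of slots beyond slot $N$ in any way. For $t\geq0$, let $a_t$ be the probability that the first unerased slot after slot $t$ belongs to Alice. Put
$$
y_t=\min\{a_t,1-a_t\},\qquad s_t=y_t(1-y_t),\qquad
\bar y=\frac1N\sum_{t=1}^Ny_t,\qquad \bar s=\frac1N\sum_{t=1}^Ns_t .
$$
We also need the constants
\begin{equation}
\lambda=\frac{\log 17}{5}<0.8175,\qquad
\mu=\frac8{15}-\lambda+\frac{\log(1+2^{7/3})}{5}<0.235 . \label{eq:const}
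\end{equation}
Their values are $0.81749\ldots$ and $0.23473\ldots$.

\begin{theorem}\label{th:strong}
For every $n$ there is an alternating protocol $\PJ_n$ of length $n$ with the following property. For any simulation of $\PJ_n$ over $\BEC(\epsilon)$, possibly with feedback and shared randomness, the quantity
$$
\rho=\frac{n(1-2\pe)-2-1/\epsilon}{\delta N}
$$
satisfies
\begin{align}
\rho&\leq 1-(2-\log3)\,\bar y,\label{eq:a}\\
\rho&\leq 1-(\bar y+\bar s)/4,\label{eq:b}\\
\rho&\leq \lambda+\mu\,\bar s/p.\label{eq:c}
\end{align}
\end{theorem}

Along a sequence of simulations that achieves a rate $R>0$, we have $\rho\to R/\capsh(\epsilon)$. Thus it is enough to bound $\rho$.

\section{A hard protocol for the erasure channel}\label{sec:hard}

Call a binary string of length less than $n$ a \emph{node}, and one of length $n$ a \emph{leaf}. The children of a node $v$ are $v0$ and $v1$. Alice owns the set $\cA$ of nodes of even length, and Bob owns the set $\cB$ of nodes of odd length. In the pointer jumping protocol $\PJ_n$, the inputs are binary labellings $X=(X_v)_{v\in\cA}$ and $Y=(Y_v)_{v\in\cB}$. When the transcript so far is $v$, the owner of $v$ sends its label. We write $\Pi$ for the full transcript.

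Take $X$ and $Y$ independent and uniform. Fix the randomness of the parties so that the error probability, averaged over the inputs, is at most $\pe$. The \emph{history} at a given time is the list of all channel outputs so far, in both directions. Every transmitted bit is a function of the history and of the sender's input. Hence the probability of a history, given the inputs, is a function of $X$ times a function of $Y$. It follows that $X$ and $Y$ are independent given the history.

We call any distribution under which $X$ and $Y$ are independent a \emph{state}. The current state of the simulation is the distribution of the inputs given the history. An erased slot does not change it. An unerased slot of Alice \emph{reveals} a Boolean function $M$ of $X$: the law of $X$ is conditioned on the value of $M$, and the law of $Y$ stays as it was. The same holds for Bob with the roles exchanged.

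All the following quantities are computed in a given state. Say that $X$ \emph{agrees} with a string $v$ if, for each proper prefix $u\in\cA$ of $v$, the label $X_u$ is the letter that follows $u$ in $v$. Define agreement of $Y$ in the same way, and let
$$
\alpha(v)=\Pr(X\text{ agrees with }v),\qquad \beta(v)=\Pr(Y\text{ agrees with }v).
$$
Then $v$ is a prefix of $\Pi$ with probability $\alpha(v)\beta(v)$. For $v\in\cA$ we have
\begin{equation}
\alpha(v0)+\alpha(v1)=\alpha(v),\qquad \beta(v0)=\beta(v1)=\beta(v), \label{eq:flow}
\end{equation}
and for $v\in\cB$ the same holds with $\alpha$ and $\beta$ exchanged.

Put $h_v=h(\alpha(v0)/\alpha(v))$ for $v\in\cA$ and $h_v=h(\beta(v0)/\beta(v))$ for $v\in\cB$. If the denominator is zero, or if $v$ is a leaf, put $h_v=1$. The \emph{masked label} $\tX_v$ of $v\in\cA$ equals $X_v$ if $X$ agrees with $v$, and equals $\bot$ otherwise. For $T\subseteq\cA$ write $\tX_T=(\tX_v)_{v\in T}$. Define $\tY_v$ and $\tY_T$ likewise. Finally, let
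$$
\Lambda=H(\Pi\mid Y)+H(\Pi\mid X).
$$

\begin{lemma}\label{lem:fano}
In every state, $\Lambda=\sum_{v\in\cA\cup\cB}\alpha(v)\beta(v)h_v$. The final state of the simulation satisfies $\E[\Lambda]\leq2+2n\pe$.
\end{lemma}

\begin{IEEEproof}
Fix a value of $Y$ that agrees with $v$. Then $v$ is a prefix of $\Pi$ exactly when $X$ agrees with $v$. Given this event, the next bit has entropy $h_v$ if $v\in\cA$, and is constant if $v\in\cB$. The chain rule gives $H(\Pi\mid Y)=\sum_{v\in\cA}\alpha(v)\beta(v)h_v$, and $H(\Pi\mid X)$ is the corresponding sum over $\cB$.

Each estimate of $\Pi$ is a function of the history and one input. The second claim is Fano's inequality, applied once for each party.
\end{IEEEproof}

We close the section with some facts about $h$.

\begin{lemma}\label{lem:h}
\begin{enumerate}
\item[(i)] For every real $t$, $\max_{x\in[0,1]}\,(tx+h(x))=\log(1+2^t)$.
\item[(ii)] The function $\Theta(a,b)=(a+b)\,h\bigl(\frac a{a+b}\bigr)$ of $a,b\geq0$, with $\Theta(0,0)=0$, is homogeneous of degree one and nondecreasing in each argument.
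\item[(iii)] For $x\in[0,1]$, we have $h(x)\leq2\sqrt{x(1-x)}$ and $h(x)^2\leq\frac83x$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Parts (i) and (ii) follow by differentiation. For (iii) we use Tops{\o}e's inequality $h(x)\leq(4x(1-x))^{1/\ln4}$ \cite{Topsoe01}. It gives the first bound because $1/\ln4>\frac12$. With $\nu=1/\ln2$, it also gives $h(x)^2/x\leq e^2x^{\nu-1}(1-x)^\nu$. The right side is largest at $x=(\nu-1)/(2\nu-1)$, where it equals $2.644\ldots<\frac83$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:strong}}\label{sec:proof}

We define two functions of the state, $U$ and $V$. Each equals $n$ in the initial state and never exceeds $\Lambda$. By Lemma~\ref{lem:fano}, each must therefore fall by at least $n(1-2\pe)-2$ in expectation. Sections~\ref{sec:bit} and~\ref{sec:msg} bound how fast they can fall. Section~\ref{sec:pattern} sums these bounds along the erasure pattern.

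\subsection{Progress made by one bit}\label{sec:bit}

For $z\in[0,1)$, let $\cA_z=\{v\in\cA:\beta(v)>z\}$ and $\cB_z=\{v\in\cB:\alpha(v)>z\}$. Define
$$
U_A=\int_0^1H(\tX_{\cA_z})\,dz,\qquad U_B=\int_0^1H(\tY_{\cB_z})\,dz,\qquad U=U_A+U_B .
$$
For Boolean functions $M$ of $X$ and $M'$ of $Y$, define
$$
G_A(M)=\int_0^1I(M;\tX_{\cA_z})\,dz,\qquad G_B(M')=\int_0^1I(M';\tY_{\cB_z})\,dz .
$$
Both of these lie in $[0,1]$.

We use the following theorem of Lov\'asz \cite{Lovasz83}. If $f$ is a submodular function on the subsets of a finite set $S$, with $f(\emptyset)=0$, then $w\mapsto\int_0^1f(\{v:w_v>z\})\,dz$ is convex on $[0,1]^S$. Joint entropy is submodular. So, for a fixed law of $X$, the quantity $U_A$ is a convex function of the vector $(\beta(v))_{v\in\cA}$. Likewise, for a fixed law of $Y$, the quantity $U_B$ is convex in $\alpha$.

\begin{lemma}\label{lem:U}
We have $U=n$ in the initial state and $U\leq\Lambda$ in every state. Revealing $M$ lowers $U$ by at most $G_A(M)$ in expectation. Revealing $M'$ lowers it by at most $G_B(M')$ in expectation.
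\end{lemma}

\begin{IEEEproof}
If $v\in\cA_z$, then all prefixes of $v$ in $\cA$ belong to $\cA_z$, and their masked labels determine whether $X$ agrees with $v$. In the initial state, the chain rule in order of length therefore gives $H(\tX_{\cA_z})=\sum_{v\in\cA_z}\alpha(v)$. Hence $U_A=\sum_{v\in\cA}\alpha(v)\beta(v)$. Adding the same expression for $U_B$ gives $n$.

In any state, $\beta$ is the expectation of the indicator vector of the set $T\subseteq\cA$ of nodes with which $Y$ agrees. For a fixed value of $Y$, the variables $\tX_T$ and $\Pi$ determine each other. Convexity gives $U_A\leq H(\Pi\mid Y)$. In the same way, $U_B\leq H(\Pi\mid X)$.

Revealing $M$ does not change $\beta$, so it lowers $U_A$ by exactly $G_A(M)$ in expectation. It does not change the law of $Y$, and the expectation of the new $\alpha$ is the old $\alpha$. By convexity, it does not lower $U_B$ in expectation. The case of $M'$ is symmetric.
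\end{IEEEproof}

The next lemma replaces the informal statement that it cannot be both parties' turn.

\begin{lemma}\label{lem:trit}
In every state, for all Boolean functions $M$ of $X$ and $M'$ of $Y$,
\begin{equation}
G_A(M)+G_B(M')\leq\log3 . \label{eq:trit}
\end{equation}
Moreover, for $a\in[0,1]$ and $y=\min\{a,1-a\}$,
\begin{equation}
aG_A(M)+(1-a)G_B(M')\leq\Gamma(y):=\min\Bigl\{1-(2-\log3)y,\;1-\frac y2+\frac{y^2}4\Bigr\}. \label{eq:weighted}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $q$ and $q'$ be the probabilities of the less likely values of $M$ and $M'$. If one of them is zero, the corresponding $G$ vanishes, and both claims hold because $1-y\leq\Gamma(y)$. So assume $q,q'\in(0,\frac12]$.

Let $g_0,g_1,\ldots,g_n$ be a path from the root to a leaf that moves to a child of largest $\alpha$ at Alice's nodes, and to a child of largest $\beta$ at Bob's nodes. Put
$$
\xi_i=\Bigl(1-\frac{1-\alpha(g_i)}{q}\Bigr)_+,\qquad
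\zeta_i=\Bigl(1-\frac{1-\beta(g_i)}{q'}\Bigr)_+\qquad(0\leq i\leq n),
$$
and $\xi_{n+1}=\zeta_{n+1}=0$. Both sequences are nonincreasing and start at $1$.

Fix $z\in[1-q',1)$, so that $z\geq\frac12$. Let $i=i(z)$ be the largest index with $\beta(g_i)>z$, and let $\mathcal E$ be the event that $X$ agrees with $g_i$. We claim that $\tX_{\cA_z}$ is constant on $\mathcal E$.

To see this, let $v\in\cA_z$, and let $g_j$ be the longest prefix of $v$ on the path. The node $g_j$ belongs to Alice, since otherwise $v$ would extend the other child of $g_j$ and we would have $\beta(v)\leq\frac12$. Hence $\beta(g_{j+1})=\beta(g_j)>z$, and so $j<i$. On $\mathcal E$, the label of $g_j$ therefore points to $g_{j+1}$. If $v=g_j$, this fixes $\tX_v$. If $v\neq g_j$, then $\tX_v=\bot$. This proves the claim.

For $m\in\{0,1\}$ we have $\Pr(M=m)\geq q$, and thus
$$
\Pr(M=m,\mathcal E)\geq\bigl(\Pr(M=m)-(1-\alpha(g_i))\bigr)_+\geq\xi_i\Pr(M=m).
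$$
By the claim and Lemma~\ref{lem:h}(ii),
$$
H(M\mid\tX_{\cA_z})\geq\Pr(\mathcal E)H(M\mid\mathcal E)
=\Theta\bigl(\Pr(M=0,\mathcal E),\Pr(M=1,\mathcal E)\bigr)\geq\xi_i\,h(q).
$$
The set of $z\in[1-q',1)$ with $i(z)=i$ has measure $q'(\zeta_i-\zeta_{i+1})$. For $z<1-q'$ we use $I(M;\tX_{\cA_z})\leq h(q)$. Integrating, and then repeating the argument for Bob, we obtain
\begin{align*}
G_A(M)&\leq h(q)(1-q'\sigma), & \sigma&=\sum_{i=0}^n\xi_i(\zeta_i-\zeta_{i+1}),\\
G_B(M')&\leq h(q')(1-q\sigma'), & \sigma'&=\sum_{i=0}^n\zeta_i(\xi_i-\xi_{i+1}).
\end{align*}
The two sums are nonnegative, and
$$
\sigma+\sigma'\geq\sum_{i=0}^n(\xi_i\zeta_i-\xi_{i+1}\zeta_{i+1})=1 .
$$
Hence, for all $a,b\geq0$,
\begin{align}
aG_A(M)+bG_B(M')&\leq ah(q)+bh(q')-\min\{aq'h(q),\,bqh(q')\}\notag\\
&\leq\max\{bh(q')+a(1-q'),\;ah(q)+b(1-q)\}. \label{eq:two}
\end{align}

With $a=b=1$, Lemma~\ref{lem:h}(i) gives \eqref{eq:trit}. Since each $G$ is at most $1$, the left side of \eqref{eq:weighted} is then at most $y\log3+(1-2y)$. This is the first term in $\Gamma(y)$.

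For the second term, Lemma~\ref{lem:h}(iii) and the Cauchy--Schwarz inequality give
$$
ah(q)+b(1-q)\leq\frac b2+2a\sqrt{q(1-q)}+\frac b2(1-2q)\leq\frac b2+\sqrt{a^2+\frac{b^2}4}.
$$
With $b=1-a$, the maximum in \eqref{eq:two} is thus at most the larger of
\begin{align*}
\frac y2+\sqrt{(1-y)^2+\frac{y^2}4}&\leq1-\frac y2+\frac{y^2}{8(1-y)},\\
\frac{1-y}2+\sqrt{y^2+\frac{(1-y)^2}4}&\leq\frac{1-y}2+\frac12\sqrt{1+y^2}.
\end{align*}
In the second line we used $y\leq\frac12$. Both right sides are at most $1-y/2+y^2/4$.
\end{IEEEproof}

The constant in \eqref{eq:trit} is sharp. Let the label of the root be $0$ with probability $\frac23$, and let all other labels be independent and uniform. If $M$ is the label of the root and $M'=Y_0$, then $G_A(M)+G_B(M')=h(\frac13)+\frac23=\log3$.

\subsection{Progress made by one message}\label{sec:msg}

Order the nodes by length, and lexicographically within each length. Let $\tX_{<v}$ and $\tY_{<v}$ denote the masked labels of Alice's and Bob's nodes that precede $v$. Define
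\begin{align*}
e_v&=H(\tX_v\mid\tX_{<v}), & d_v&=\alpha(v)-e_v &&(v\in\cA),\\
e_v&=H(\tY_v\mid\tY_{<v}), & d_v&=\beta(v)-e_v &&(v\in\cB),
\end{align*}
and put $d_v=0$ for leaves. Thus $e_v$ measures what is still unknown about the label of $v$, and $d_v$ measures what has been revealed. The earlier masked labels determine whether the owner's input agrees with $v$. Therefore
\begin{equation}
e_v\leq\alpha(v)h_v\quad(v\in\cA),\qquad e_v\leq\beta(v)h_v\quad(v\in\cB), \label{eq:ev}
\end{equation}
and in particular $d_v\geq0$. Our second potential is
$$
V=\sum_{v\in\cA}\beta(v)e_v+\sum_{v\in\cB}\alpha(v)e_v-\frac15\sum_{v\in\cA\cup\cB}e_v\,(d_{v0}+d_{v1}).
$$
The last sum records information revealed about a node while its parent is still uncertain. A party can advance through several levels in one message only by using such information or by guessing.

\begin{lemma}\label{lem:V}
We have $V=n$ in the initial state and $V\leq\Lambda$ in every state. In every state, revealing a $k$-bit function of one party's input lowers $V$ by at most $\lambda k+\mu$ in expectation.
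\end{lemma}

\begin{IEEEproof}
In the initial state every $d_v$ is zero, so $V=\sum_v\alpha(v)\beta(v)=n$. The bound $V\leq\Lambda$ follows from \eqref{eq:ev} and Lemma~\ref{lem:fano}.

Let $M$ be a $k$-bit function of $X$. The argument does not use who owns the root, so it applies equally to Bob. For $v\in\cA$ put $J_v=I(M;\tX_v\mid\tX_{<v})$. By the chain rule and \eqref{eq:ev},
\begin{equation}
\sum_{v\in\cA}J_v\leq k,\qquad 0\leq J_v\leq\alpha(v)h_v . \label{eq:J}
\end{equation}
Revealing $M$ changes neither $\beta$ nor the values $e_u,d_u$ with $u\in\cB$. With these fixed, $V$ is an affine function of $\alpha$ and $(e_v)_{v\in\cA}$. In expectation, $\alpha$ is unchanged and $e_v$ falls by $J_v$. So the expected decrease of $V$ is $\sum_{v\in\cA}W_vJ_v$, where
$$
W_v=\beta(v)+\tfrac15e_{\hat v}-\tfrac15(d_{v0}+d_{v1}).
$$
Here $\hat v$ is the parent of $v$, and $e_{\hat v}=0$ if $v$ is the root.

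We first bound $W_v$. For $b\in[0,1]$ define
$$
A(b)=\bigl(b+\tfrac15h(b)-\lambda\bigr)_+,\qquad F(b)=\bigl(\mu-\tfrac8{15}(1-b)\bigr)_+ .
$$
Lemma~\ref{lem:h}(i), with $t=4$ and with $t=\frac73$, together with \eqref{eq:const}, gives
\begin{equation}
A(b)\leq b/5,\qquad A(b)\leq F(b). \label{eq:AF}
\end{equation}
Fix $v\in\cA$ and let $b=\beta(v)$. If $v$ is not the root, \eqref{eq:ev} and Lemma~\ref{lem:h}(ii) give
$$
e_{\hat v}\leq\Theta(b,\beta(\hat v)-b)\leq\Theta(b,1-b)=h(b).
$$
Also $d_{vi}\geq b(1-h_{vi})$ for $i=0,1$. Using the first bound in \eqref{eq:AF}, we get
$$
W_v-\lambda\leq A(b)-\frac b5(2-h_{v0}-h_{v1})\leq A(b)(h_{v0}+h_{v1}-1)\leq A(b)\,h_{v0}h_{v1}.
$$
By Lemma~\ref{lem:h}(iii),
$$
\alpha(v)h_v\,h_{v0}h_{v1}\leq2\sqrt{\alpha(v0)\alpha(v1)}\,h_{v0}h_{v1}\leq\alpha(v0)h_{v0}^2+\alpha(v1)h_{v1}^2 .
$$
Combining the last two displays with \eqref{eq:J} and \eqref{eq:flow} yields
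\begin{equation}
\sum_{v\in\cA}W_vJ_v\leq\lambda k+\sum_u\alpha(u)A(\beta(u))\,h_u^2, \label{eq:excess}
\end{equation}
where $u$ ranges over the children of Alice's nodes.

It remains to bound the last sum by $\mu$. We claim that, for $u\in\cB$,
\begin{equation}
A(\beta(u))\,h_u^2\leq F(\beta(u))-F(\beta(u0))-F(\beta(u1)). \label{eq:tele}
\end{equation}
Write $b=\beta(u)$, and let the values of $\beta$ at the children be $bx$ and $b(1-x)$, with $x\leq\frac12$. Since $\mu<\frac4{15}$, we have $F(bx)=0$. If $F(b(1-x))=0$ too, then \eqref{eq:tele} follows from $A\leq F$. Otherwise its right side equals $\frac8{15}bx$. By Lemma~\ref{lem:h}(iii) and \eqref{eq:AF}, this is at least $\frac b5h(x)^2\geq A(b)h_u^2$. This proves \eqref{eq:tele}.

Now let $S_j=\sum_{|v|=j}\alpha(v)F(\beta(v))$ for $0\leq j\leq n$, and $S_{n+1}=0$. If Alice owns the nodes of length $j$, then $S_{j+1}=S_j$ by \eqref{eq:flow}. For every other $j\leq n$,
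$$
\sum_{|u|=j}\alpha(u)A(\beta(u))\,h_u^2\leq S_j-S_{j+1}.
$$
This follows from \eqref{eq:tele} if $j<n$, and from $A\leq F$ if $j=n$. Hence the last sum in \eqref{eq:excess} is at most $S_0=F(1)=\mu$.
\end{IEEEproof}

\subsection{Error-pattern analysis}\label{sec:pattern}

Delete the erased slots among the first $N$. Call each maximal run of remaining slots with the same sender a \emph{message}. Let $K$ be the number of remaining slots and $r$ the number of messages, so that $\E[K]=\delta N$. The next lemma says that an order of speaking produces many messages only if the direction of the next unerased bit is often uncertain.

\begin{lemma}\label{lem:pattern}
For every order of speaking, $\E[r]\leq\delta N\bar s/p+1+1/(4\epsilon)$.
\end{lemma}

\begin{IEEEproof}
For $t\geq1$, let $o_t$ be the probability that the first unerased slot after $t$ does not belong to the owner of slot $t$. Each message except the last ends with an unerased slot for which this event occurs. Hence $\E[r]\leq1+\delta\sum_{t=1}^No_t$.

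The first unerased slot after $t-1$ fails to belong to the owner of slot $t$ with probability $\epsilon o_t$. Thus $s_t=o_t(1-o_t)$ and $s_{t-1}=\epsilon o_t(1-\epsilon o_t)$. Eliminating $o_t^2$ gives the identity
$$
s_{t-1}-\epsilon^2s_t=\epsilon\delta\,o_t .
$$
Summing over $t$, and using $s_0\leq\frac14$, we get $\epsilon\delta\sum_to_t\leq(1-\epsilon^2)N\bar s+\frac14$. The lemma follows because $(1-\epsilon^2)/\epsilon=\delta/p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strong}]
Let the parties send zeros after slot $N$, so that the state no longer changes. Let $U_t$ be the value of $U$ after slot $t$, and let $t^+$ be the first unerased slot after $t$. Then
$$
n-U_N=(U_0-U_{0^+})+\sum_{t=1}^N\mathbf 1\{\text{slot $t$ is unerased}\}\,(U_t-U_{t^+}).
$$
Condition on the history after slot $t$. The index $t^+$ is independent of this history and of the inputs, and the slot $t^+$ belongs to Alice with probability $a_t$. The state just before slot $t^+$ is the state after slot $t$. Given $t^+$, the bit received in that slot is a fixed Boolean function of its sender's input. So Lemmas~\ref{lem:U} and~\ref{lem:trit} bound the conditional expectation of $U_t-U_{t^+}$ by
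$$
a_t\max_MG_A(M)+(1-a_t)\max_{M'}G_B(M')\leq\Gamma(y_t).
$$
By Lemmas~\ref{lem:fano} and~\ref{lem:U}, we conclude that
$$
n(1-2\pe)-2\leq1+\delta\sum_{t=1}^N\Gamma(y_t).
$$
This proves \eqref{eq:a}. It also proves \eqref{eq:b}, since $y_t/2-y_t^2/4=(y_t+s_t)/4$.

For \eqref{eq:c}, condition on the whole erasure pattern, which is independent of the inputs. The senders and lengths of the messages are then fixed. Given the earlier messages, each message is a function of its sender's input. By Lemma~\ref{lem:V}, the expected total decrease of $V$ is at most $\lambda K+\mu r$. We average over the pattern and apply Lemmas~\ref{lem:fano} and~\ref{lem:pattern}:
$$
n(1-2\pe)-2\leq\delta N\Bigl(\lambda+\frac{\mu\bar s}p\Bigr)+\mu\Bigl(1+\frac1{4\epsilon}\Bigr).
$$
The last term is less than $1/\epsilon$, which gives \eqref{eq:c}.
\end{IEEEproof}

\section{Arbitrary orders of speaking and proof of Theorem~\ref{th:main}}\label{sec:main}

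The bound \eqref{eq:b} is strong when $\bar s$ is large, and \eqref{eq:c} is strong when $\bar s$ is small. We show that together they give $\rho\leq1-p/5$ for every order of speaking. Suppose instead that $\rho>1-p/5$. Then \eqref{eq:b} implies
\begin{equation}
\bar y+\bar s<4p/5 . \label{eq:small}
\end{equation}

First let $p\leq\frac25$. Since $\bar s\leq\bar y$, \eqref{eq:small} gives $\bar s/p<\frac25$. By \eqref{eq:c},
$$
\rho<0.8175+0.235\cdot0.4=0.9115<1-p/5,
$$
which is a contradiction.

Now let $\frac25<p<\frac12$. Expanding $(y_t-\frac29)^2\geq0$ gives $y_t\geq\frac95s_t-\frac4{45}$. Averaging over $t$ and using \eqref{eq:small}, we get $\bar s<\frac{2p}7+\frac2{63}$. By \eqref{eq:c},
$$
\rho+\frac p5<0.8175+0.235\Bigl(\frac27+\frac2{63p}\Bigr)+\frac p5 .
$$
The right side is increasing in $p$ on $[\frac25,\frac12]$. At $p=\frac12$ it equals $0.9175+0.235\cdot\frac{22}{63}<0.9996$. This is again a contradiction.

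Hence $\capfb(\epsilon)\leq(1-p/5)\,\capsh(\epsilon)$. The inequality $\capint(\epsilon)\leq\capfb(\epsilon)$ holds by definition. Finally, $1-p/5\to0.9$ as $\epsilon\to1$. This proves Theorem~\ref{th:main}.

\section{Alternating simulations and proof of Theorem~\ref{th:alt}}\label{sec:alt}

Suppose that the slots alternate. The first unerased slot after $t$ has the same owner as slot $t$ exactly when an odd number of erasures precede it. This has probability $\sum_{i\geq0}\delta\epsilon^{2i+1}=p$. So $y_t=p$ for all $t$, and \eqref{eq:a} gives the upper bound of Theorem~\ref{th:alt}.

For the lower bound, fix any alternating protocol and its inputs. Label each string $v$ with the bit that its owner would send after the transcript $v$, using the label $0$ if $|v|\geq n$. The simulation works in \emph{cycles}. At the start of a cycle, both parties know a prefix $v$ of the transcript, which is initially empty. A fresh shared coin puts the two children of $v$ in a random order. The parties then act as follows.
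\begin{enumerate}
\item The owner of $v$ sends the label of $v$ in each of its slots.
\item The other party sends the label of the first child until it is received, then the label of the second child until it is received, and then zeros. We call each unerased bit from this party a \emph{guess}.
\item The cycle ends when the label of $v$ is received. Both parties append it to $v$. If the label of the resulting string has already been received, they append that label too, and the cycle is a \emph{hit}.
\end{enumerate}
Because of the feedback, both parties know the meaning of every received bit, and the prefix is always correct.

As in \cite{AM24}, we compute the rate from a Markov chain with rewards. Each unerased bit has the same sender as the previous one with probability $p$, independently of the past. A hit keeps the owner of $v$ the same, and any other cycle changes it. So a cycle contains a guess with probability $1-p$ after a hit, and with probability $p$ otherwise.

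Given that a cycle contains a guess, the number of guesses is geometric with mean $1/(1-p)$. With probability $p$ there are at least two, and then the cycle is a hit. If there is exactly one, the coin makes the cycle a hit with probability $\frac12$. So a cycle that contains a guess is a hit with probability $(1+p)/2$.

The hit indicators thus form an irreducible two-state Markov chain. Let $\eta$ be the stationary probability of a hit, and $w$ the stationary probability that a cycle contains a guess. Then
$$
w=(1-p)\eta+p(1-\eta),\qquad \eta=\frac{1+p}2\,w,\qquad\text{and so}\qquad w=\frac{2p}{1+p+2p^2}.
$$
On average, a cycle adds $1+\eta$ bits to the prefix and uses $1+w/(1-p)$ unerased slots. By the ergodic theorem and the law of large numbers, the length of the prefix after $N$ slots, divided by $\delta N$, converges almost surely to
$$
\frac{1+\eta}{1+w/(1-p)}=\frac{(1-p)(1+2p+3p^2)}{1+2p+p^2-2p^3}.
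$$
The law of this length depends neither on the protocol nor on the inputs. So the error probability tends to zero, uniformly, at every rate below $\delta$ times this limit. This is the lower bound of Theorem~\ref{th:alt}.

The limit is at least $\frac{11}{16}$ if and only if $26p^3-5p^2+6p-5\leq0$. This polynomial is increasing and vanishes at $p=\frac12$, so the condition holds for every $\epsilon$. As $\epsilon\to1$, the upper bound tends to $\frac12\log3$. This completes the proof of Theorem~\ref{th:alt}.

\section{Conclusion}\label{sec:conc}

For alternating protocols and a fixed order of speaking, the best constant in \eqref{eq:AM} is at most $0.9$. For alternating simulations with feedback and shared randomness, the corresponding constant lies between $0.6875$ and $0.7925$.

We have not determined either constant exactly. The difference between our two upper bounds comes from orders of speaking in which the next unerased sender is predictable, and we do not know whether such orders really help. Moreover, Theorem~\ref{th:alt} shows that no argument that also applies with feedback and shared randomness can bring the constant below $11/16$. A converse below that value must use the absence of these resources, and in particular it is natural to try to exploit that the sender does not know which bits were erased.

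\begin{thebibliography}{10}

\bibitem{S96}
L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Transactions on Information Theory}, vol.~42, no.~6, pp. 1745--1756, 1996.

\bibitem{BKOS21}
A.~Ben-Yishai, Y.-H. Kim, O.~Ordentlich, and O.~Shayevitz, ``A lower bound on the essential interactive capacity of binary memoryless symmetric channels,'' \emph{IEEE Transactions on Information Theory}, vol.~67, no.~12, pp. 7639--7658, 2021.

\bibitem{AM24}
M.~Aggarwal and M.~Mukherjee, ``Improved bounds on the interactive capacity via error pattern analysis,'' arXiv:2401.15355, 2024.

\bibitem{Lovasz83}
L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.

\bibitem{KR13}
G.~Kol and R.~Raz, ``Interactive channel capacity,'' in \emph{Proc. 45th ACM Symposium on Theory of Computing}, 2013, pp. 715--724.

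\bibitem{NW93}
N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM Journal on Computing}, vol.~22, no.~1, pp. 211--219, 1993.

\bibitem{EKPS23}
K.~Efremenko, G.~Kol, D.~Paramonov, and R.~R. Saxena, ``The rate of interactive codes is bounded away from 1,'' in \emph{Proc. 55th ACM Symposium on Theory of Computing}, 2023.

\bibitem{Haeupler14}
B.~Haeupler, ``Interactive channel capacity revisited,'' in \emph{Proc. 55th IEEE Symposium on Foundations of Computer Science}, 2014, pp. 226--235.

\bibitem{EGH16}
K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Maximal noise in interactive communication over erasure channels and channels with feedback,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~8, pp. 4575--4588, 2016.

\bibitem{GH17}
R.~Gelles and B.~Haeupler, ``Capacity of interactive communication over erasure channels and channels with feedback,'' \emph{SIAM Journal on Computing}, vol.~46, no.~4, pp. 1449--1472, 2017.

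\bibitem{BSK18}
A.~Ben-Yishai, O.~Shayevitz, and Y.-H. Kim, ``Shannon capacity is achievable for binary interactive first-order Markovian protocols,'' arXiv:1801.01022, 2018.

\bibitem{BKOS20}
A.~Ben-Yishai, Y.-H. Kim, R.~Oshman, and O.~Shayevitz, ``On the interactive capacity of finite-state protocols,'' arXiv:2001.00499, 2020.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley-Interscience, 2006.

\bibitem{Topsoe01}
F.~Tops{\o}e, ``Bounds for entropy and divergence for distributions over a two-element set,'' \emph{Journal of Inequalities in Pure and Applied Mathematics}, vol.~2, no.~2, Article 25, 2001.

\end{thebibliography}

\end{document}
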